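# ON THE DIFFICULTY OF DESIGNING SHALLOW CLASSIFIERS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a linear decision tree of least depth that classifies $N$ black and white points in the plane. It is known to be solvable in time $N^{O(\log N)}$, so it is unlikely to be NP-hard. We show that this running time is optimal: under the exponential time hypothesis, no algorithm runs in time $N^{o(\log N)}$. With the depth as parameter, the problem is $W[1]$-complete in every fixed dimension above one. The proof realizes a graph by points near the chords and tangents of a parabola, so that a clique of size $k$ corresponds to a classifier of depth $O(k)$. We also show that if the optimum depth is $D$, then depth $D+O(\sqrt D)$ can be achieved in the plane in polynomial time.

**Key words.** linear decision tree, binary space partition, quasi-polynomial time, parameterized complexity

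**AMS subject classifications.** 68Q17, 68U05, 62H30

## 1. Introduction.

Let $W$ and $B$ be disjoint sets of *white* and *black* points in $\Re^n$, with $N$ points in all. A *classifier* is a binary decision tree that tests a linear inequality at each internal node and never sends points of both colors to one leaf. We write $d(W,B)$ for the least depth of a classifier, and $n(W,B)$ for the least number of internal nodes.

Grigni, Mirelli, and Papadimitriou [8] proved that both quantities are hard to approximate in high dimension. They realize a graph by a point set for which $n(W,B)$ is the chromatic number and $d(W,B)$ is essentially its logarithm, so depth inherits its hardness from size. In fixed dimension this link breaks. Optimizing size is NP-complete already in $\Re^3$ [7]. But binary search along a generic direction gives $d(W,B)\le\lceil\log_2N\rceil$, and recursion over all splits decides whether $d(W,B)\le D$ in time $N^{O(D)}$. The resulting bound of $N^{O(\log N)}$ in the plane is due to Arkin, Garijo, Márquez, Mitchell, and Seara [2]. For axis-parallel tests they give a polynomial algorithm; see also [10]. For general tests in fixed dimension we know of no faster exact algorithm, and of no hardness result.

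We ask whether depth has a hardness of its own. Can a graph be realized *in the plane* so that the optimum depth answers a hard question about it? The question can no longer be NP-hard, but we show that it can be the existence of a clique of logarithmic size. This determines the complexity of the problem, up to the constant in the exponent.

**THEOREM 1.1.** *Unless ETH fails, no algorithm computes $d(W,B)$ for $N$ points in the plane in time $N^{o(\log N)}$. This holds even for points in general position whose coordinates have $(\log N)^{O(1)}$ bits.*

**THEOREM 1.2.** *In every fixed dimension $n\ge2$, deciding whether $d(W,B)\le D$ is $W[1]$-complete with parameter $D$. Unless ETH fails, it cannot be done in time $F(D)N^{o(D)}$, and $d(W,B)$ cannot be approximated within $1+\epsilon$ in time $F(1/\epsilon)N^{o(1/\epsilon)}$, for any computable $F$.*

Here ETH is the exponential time hypothesis [9], which says that 3SAT needs time exponential in the number of variables.

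Some of our tools are borrowed. The tiling problem we start from is a variant of those of Marx [11] and Marx and Sidiropoulos [12], and forcing equality by a cycle of inequalities is a standard device in such reductions. Forcing a line by close pairs of opposite colors goes back to Megiddo [13]. Bonnet, Giannopoulos, and Lampis [3] use rows of such pairs to prove that separating $W$ from $B$ by an arrangement of few lines is $W[1]$-hard. Their result does not apply to trees, where a cut stops at the boundary of its cell. The main new step here is to fit $k^2$ interacting cuts into a tree of depth only $O(k)$.

In Section 3 we show that the gap in our reduction cannot be made very large. In the plane, a polynomial-time algorithm comes within an additive $O(\sqrt D)$ of the optimum depth $D$.

## 2. Construction and proofs.

A node of a decision tree in the plane tests whether $g>0$, for an affine function $g$. It has a *line* $g=0$, a *positive* branch, and a *negative* branch. Its *cell* is the open convex set of points that lie strictly on the side taken at each of its proper ancestors. Note that the sets (line $\cap$ cell) of different nodes are disjoint.

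Fix a graph $G$ with vertices $1,\dots,m$, where $m\ge2$, and a power of two $k\ge2$. We first restate the clique problem on a grid. We then draw the grid as a shallow tree and complete that tree. Finally we place points that force every classifier of the same depth to use nearly the same lines.

**Tiles.** Take a $k\times k$ array of *tiles*, with tile $(i,j)$ in row $i$ from the top and column $j$ from the left. Each tile has four *ports* $\leftarrow_{ij},\uparrow_{ij},\rightarrow_{ij},\downarrow_{ij}$. Facing ports of neighboring tiles are *linked*. On the outside we link $\leftarrow_{i1}$ with $\uparrow_{1i}$, and $\rightarrow_{ik}$ with $\downarrow_{ki}$. Thus every port is in exactly one link.

A *state* of tile $(i,j)$ is a pair $(a,b)$ of vertices of $G$, adjacent if $i\ne j$ and equal if $i=j$. Its *demands* at the ports $\rightarrow,\leftarrow,\uparrow,\downarrow$ are $a,-a,b,-b$, respectively. A choice of one state per tile is *feasible* if the two demands on each link have sum at most zero.

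**LEMMA 2.1.** *A feasible choice exists if and only if $G$ has a clique of size $k$.*

*Proof.* The states $(a_{ij},b_{ij})$ are feasible exactly when, for each $i$,
$$a_{i1}\le\dots\le a_{ik}\le b_{ki}\le\dots\le b_{1i}\le a_{i1}.$$
This says that there are vertices $v_1,\dots,v_k$ with $(a_{ij},b_{ij})=(v_i,v_j)$ for all $i,j$. These pairs are all states exactly when the $v_i$ form a clique. □

**The skeleton.** For real $u,v,p,q$ let
$$L_{uv}(x,y)=y-(u+v)x+uv,\qquad P_{pq}=\Big(\frac{p+q}2,\;pq\Big).$$
The point $P_{pp}$ lies on the parabola $y=x^2$. The line $L_{uv}=0$ carries the chord from $P_{uu}$ to $P_{vv}$, and for $u=v$ it is the tangent at $P_{uu}$. The tangents at $p$ and $q$ meet in $P_{pq}$. We have
$$2L_{uv}(P_{pq})=(p-u)(q-v)+(p-v)(q-u)=2pq+2uv-(p+q)(u+v).\tag{2.1}$$

We build a tree, the *skeleton*, together with a list of symbols that includes all ports. When the list is finished, its $i$th symbol receives the value $10^i$, and we identify symbols with their values.

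A *nest* is a sequence of ports $p_1,\dots,p_r,q_r,\dots,q_1$ in which each $p_j$ is linked to $q_j$. To *open* it is to test the tangents at $p_1,q_1,p_2,q_2,\dots,p_r,q_r$, in this order. After each test we continue on the side of the parabola, and the other child is a leaf.

Initially the list holds the $4k$ outside ports in clockwise order, starting from $\leftarrow_{k1}$. It consists of two nests, and we open one and then the other. We then apply the following procedure to the whole array. Its argument is a rectangle $R$ of tiles whose boundary ports appear in the list in clockwise order, up to a cyclic shift.

1. If $R$ has more than one tile, halve its longer dimension, obtaining $R_1$ and $R_2$. The boundary ports of $R$ form two clockwise intervals $A_1$ and $A_2$, belonging to the two halves. The clockwise boundaries of the halves are $A_1,p_1,\dots,p_r$ and $q_r,\dots,q_1,A_2$, with $p_j$ linked to $q_j$. Take two new symbols $u,v$. Insert $p_1,\dots,p_r,u,q_r,\dots,q_1$ immediately after the last port of $A_1$, and insert $v$ immediately after the last port of $A_2$. Open the new nest, and then test $L_{uv}>0$. This chord, a *separator*, has the boundary ports of $R_1$ on one side and those of $R_2$ on the other. Recurse on each half at the corresponding child.

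2. If $R$ is one tile, its ports $u_1<u_2<u_3<u_4$ span a quadrilateral inscribed in the parabola. Test its four *sides* in turn, always continuing toward the quadrilateral. All remaining children are leaves.

For example, when $k=2$ the split into two columns gives the following list, with the inserted symbols in brackets:
$$\leftarrow_{21}\ \leftarrow_{11}\ \uparrow_{11}\ [\,\rightarrow_{11}\ \rightarrow_{21}\ u\ \leftarrow_{22}\ \leftarrow_{12}\,]\ \uparrow_{12}\ \rightarrow_{12}\ \rightarrow_{22}\ \downarrow_{22}\ [\,v\,]\ \downarrow_{21}.$$

We call the tangents and sides *wires*. They meet at two kinds of *junction*. The *corner* $P_{pp}$ of a port $p$ has three lines of its own: the tangent at $p$ and two sides. The *apex* $P_{pq}$ of a link $\{p,q\}$ has two: the tangents at $p$ and $q$.

Each wire runs from one junction, its *tail*, to another, its *head*. Sides are directed along the cycle $u_1\to u_2\to u_3\to u_4\to u_1$, and a tangent is directed from its apex to its corner. The *center* of a wire is the midpoint of its tail and head. The center of a separator is the midpoint of its chord. A center has just that one line of its own. Junctions and centers are called *sites*.

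We scale the tests as follows. The side from $u$ to $v$ has $g=L_{uv}/(v-u)$, which is positive inside the quadrilateral by (2.1). Since $L_{uv}=L_{uu}-(v-u)(x-u)$, the functions of the two sides at the corner of $u$ add up to a multiple of $L_{uu}$. The multiple is positive, as one sees inside the quadrilateral. We use this sum as the function of the tangent, so that at every corner
$$g_{\rm tangent}=g_{\rm entering\ side}+g_{\rm leaving\ side}.\tag{2.2}$$
At each wire, the construction continues on the positive branch.

**LEMMA 2.2.** *The skeleton has depth $O(k)$ and $O(k^2)$ nodes, and its lines are distinct. Every site $z$ has the following properties.*

(a) *It lies on no line of the tree except its own.*

(b) *Its own lines occur on one path from the root. The path to the last of them takes the positive branch at the earlier ones, and at every other node it takes the side that strictly contains $z$.*

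*Proof.* Reducing an $a\times a$ square to one of its quarters takes $(2a+1)+(a+1)$ tests. We sum this over $a=k,k/2,\dots,2$, and add $4k$ tests at the start and four at the end. The total is $O(k)$. There are $4k^2$ tangents, $4k^2$ sides, and $k^2-1$ separators, and no two have the same pair of symbols.

We prove (b) first. In step 1, each inserted block is adjacent in the list to a boundary port of $R$. By induction, the boundary ports of $R$ and the inserted symbols give points of the parabola on the side taken at every earlier separator of the path. The parabola lies strictly on the positive side of a tangent, except at the point of contact. With the convexity of the quadrilaterals, these facts give (b) for corners and for the centers of sides and separators.

Now consider a link $p<q$. Its two tangents are tested consecutively, and their centers are $P_{po}$ and $P_{qo}$, where $o=(p+q)/2$. Nests are inserted as blocks and opened from the outside in. Hence every earlier line $L_{uv}$ on the path has $u,v\notin[p,q]$. By (2.1), $L_{uv}$ has the same nonzero sign at $P_{pq}$, $P_{po}$, and $P_{qo}$ as at the corner $P_{pp}$. Also $L_{pp}(P_{qo})>0$. This proves (b) for the remaining sites.

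For a corner, (a) follows from $L_{uv}(P_{pp})=(p-u)(p-v)$. The argument for (b) shows that each open chord lies in the cell of its node, so the open chords are disjoint. They are the only parts of our lines strictly above the parabola, which gives (a) for their centers.

It remains to consider $P_{pq}$ and $P_{po}$, where $p$ and $q$ are linked, in either order. By (2.1) these points lie on no other tangent, since $o$ is not a power of ten. If one of them lay on $L_{uv}=0$ with $u\ne v$, we would have, respectively,
$$2pq+2uv=pu+pv+qu+qv\quad\text{or}\quad 2p^2+2pq+4uv=3pu+3pv+qu+qv.$$
All the monomials are powers of ten, and the coefficients on each side total at most eight, so there are no carries. Every decimal digit on the left is even. On the right, the leading digit comes from the single term containing $\max(p,q)\max(u,v)$, and it is odd. □

We now leave no node of the tree to spare. Say that a path from the root to a leaf *follows* a site $z$ if it takes the side containing $z$ at every line that is not one of $z$'s own. By (b), such a path meets the lines of $z$ in order until it takes a negative branch at one of them, and it meets none of them afterwards. If it takes the positive branch at all of them, it ends in the *inner leaf* of $z$. Otherwise it ends in one of the *outer leaves* of $z$. These leaves are distinct.

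**LEMMA 2.3.** *In time $2^{O(k)}$ we can extend the skeleton to a complete binary tree $T$ of depth $D=O(k)$, color its leaves, and choose a center on each new line, so that the following hold. The $s=2^D-1$ lines of $T$ are distinct. Every site, including each new center, satisfies* (a) *and* (b)*, has a white inner leaf, and has black outer leaves. All numbers have $k^{O(1)}$ bits.*

*Proof.* Let the skeleton have depth $D_0$ and $\sigma$ sites, and put $D=D_0+\lceil\log_2\sigma\rceil+2$. Choose a linear function $\xi$ that takes distinct values at the sites and is constant on no line of the skeleton. All new lines will be chosen to avoid these sites and to differ from all other lines.

Each line of the skeleton meets the cell of its node, at its center, so no cell is empty. Consider a leaf of the skeleton at depth $D-h$, with cell $C$. A site *requests* white from this leaf if it is the site's inner leaf, and black if it is one of its outer leaves. Requesting sites lie in the closure of $C$.

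Sort the requests by $\xi$, and put a level line of $\xi$ between each two consecutive requests of different colors. This uses fewer than $\sigma\le2^h/4$ lines. Add an even number of further level lines through $C$, all within an interval of $\xi$-values containing no site, to bring the total to $2^h-1$ or $2^h-2$. Color the resulting slabs alternately, so that all requests are granted.

If there are $2^h-1$ lines, binary search among the slabs is a complete tree of depth $h$. If there are $2^h-2$, let the search reach the first slab after $h-1$ tests and the others after $h$. The first slab has a vertex where its level line leaves $C$, and this vertex is not a site. With one more test, cut off a small triangle at this vertex whose closure contains no site, and reverse its color.

Every new line now has a segment, within the cell of its node, along which a white and a black leaf are adjacent. Choose its center on this segment and on no other line, and make the white side positive.

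Each number is chosen from an interval while avoiding $2^{O(k)}$ values, so we may take it from $2^{O(k)}$ equally spaced candidates. The intervals derive from the skeleton in a bounded number of stages, and the numbers of the skeleton have $O(k^2)$ bits. This gives the bounds on time and length. □

**The points.** For each line $\ell$ of $T$, let $g_\ell$ be its test. Choose an affine function $\tau_\ell$ that is nonconstant on $\ell$ and vanishes at the center. For a wire, let it equal $1$ at the head and $-1$ at the tail. Then $(\tau_\ell,g_\ell)$ is a coordinate system. Choose $\eta=2^{-k^{O(1)}}$ so that, for every $\ell$, the part of $\ell$ with $0\le\tau_\ell\le\eta$ meets no other line of $T$. Put
$$M=m^2,\qquad \gamma=\frac1{100m},\qquad c(r)=\frac32+\frac r{10m}.$$
Let $K_\ell=M$ if $\ell$ is a side, and $K_\ell=1.7$ otherwise. Number the states of each tile with distinct *even* integers in $[-M,M]$. For a small $\delta>0$, the sets $W$ and $B$ consist of the following points.

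*Pairs.* For each line $\ell$ and each $\tau\in\{0,\eta/s,2\eta/s,\dots,\eta\}$, place two points with $\tau_\ell=\tau$. The white one has $g_\ell=\delta(K_\ell\tau+\delta)$, and the black one has $g_\ell=-\delta(K_\ell\tau+\delta)$.

*Corners.* At the corner of a port $p$, use coordinates $(X,Y)=(g_\ell/\delta,\,g_{\ell'}/\delta)$, where $\ell$ is the entering side and $\ell'$ the leaving side. By (2.2), the tangent has $g/\delta=X+Y$. For each integer $t\in[-M,M]$, place a black point at $(t+e_t,\,-t+e_t)$. Here $e_t=c(f)/2$ if $t$ numbers a state of the tile and that state has demand $f$ at $p$. Otherwise $e_t=0.9$. In all cases $0.7\le e_t\le0.9$.

*Apexes.* At an apex, use the same coordinates, with $\ell,\ell'$ the two tangents. For each integer $r\in[-m,m]$, place a black point at $\big(-c(r-\tfrac12),\,-c(\tfrac12-r)\big)$.

*Anchors.* At every junction, place one white point at $(X,Y)=(M+1,M+1)$.

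As $\delta\to0$, each point tends to its *foot*, which is a junction or a point of a line $\ell$ with $0\le\tau_\ell\le\eta$. Its distance from its foot is $O(\delta)$.

In the next two proofs, the constants hidden by $O(\cdot)$ depend only on $k$ and $m$. Each arises from boundedly many of the numbers above by boundedly many arithmetic operations, and so is at most $2^{(k+\log m)^{O(1)}}$. The same bound holds for $1/|g_\ell(z)|$ whenever the foot $z$ is not on $\ell$. We may therefore fix $\delta=2^{-(k+\log m)^{O(1)}}$ so that every error term $O(\delta)$ is smaller than $\gamma$ and than all these values $|g_\ell(z)|$.

**LEMMA 2.4.** *If $G$ has a clique of size $k$, then $d(W,B)\le D$.*

*Proof.* Take a feasible choice of states. We turn each line slightly about its center, replacing its test by
$$g_\ell>\delta\,\theta_\ell\,\tau_\ell .$$
For a side, $\theta_\ell$ is the number of the state chosen for its tile. For the tangent of a port with demand $f$, let $\theta_\ell=c(f+\frac14)$. For the other lines let $\theta_\ell=0$. Always $|\theta_\ell|\le K_\ell$.

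At a line not through its foot, a data point takes the same branch as its foot. So the path of a junction point follows that junction, and the path of a point in a pair of $\ell$ follows the center of $\ell$. By Lemma 2.3, it suffices to show that a white point passes all tests through its foot, and that a black point fails at least one. For the pairs this follows from $|\theta_\ell|\le K_\ell$.

Near the head of a wire the test reads $g_\ell/\delta>\theta_\ell+O(\delta)$, and near its tail it reads $g_\ell/\delta>-\theta_\ell+O(\delta)$. The anchors pass all these tests.

Consider black point $t$ at a corner, where the chosen state has number $t_0$ and demand $f$. If $t<t_0$, then $X\le t_0-0.1$, and the point fails the entering side. If $t>t_0$, then $Y\le-t_0-0.1$, and it fails the leaving side. If $t=t_0$, then $X+Y=c(f)<c(f+\frac14)-\gamma$, and it fails the tangent.

Consider black point $r$ at an apex, where the ports of $\ell$ and $\ell'$ have demands $f$ and $f'$. If $r>f$, then $X\le-c(f+\frac12)<-\theta_\ell-\gamma$. Otherwise $r\le f\le-f'$, and $Y\le-c(f'+\frac12)<-\theta_{\ell'}-\gamma$. Either way the point fails a test. □

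**LEMMA 2.5.** *If $n(W,B)\le s$, and in particular if $d(W,B)\le D$, then $G$ has a clique of size $k$.*

*Proof.* A classifier with at most $s$ internal nodes gives a set $\mathcal L$ of at most $s$ lines that meets every closed segment from a white point to a black point.

Each line $\ell$ of $T$ has $s+1$ pairs, so some $\ell^*\in\mathcal L$ meets the segments of two of them. Consequently $\ell^*$ has an equation
$$g_\ell=\delta(\alpha_\ell+\theta_\ell\tau_\ell),\qquad \alpha_\ell,\theta_\ell=O(1).$$
It follows that $\ell^*$ misses every segment between two data points whose common foot is not on $\ell$. In particular it misses the pairs of all other lines. So the map $\ell\mapsto\ell^*$ is injective, and hence onto $\mathcal L$.

All pairs of $\ell$ must therefore be met by $\ell^*$ itself. The first and last pairs give $|\alpha_\ell|\le\delta$ and $|\theta_\ell|\le K_\ell+2\delta/\eta\le K_\ell+\gamma$.

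Likewise, the segment from an anchor to a black point of the same junction must be met by $\ell^*$ for some wire $\ell$ of that junction. The function $g_\ell/\delta-\alpha_\ell-\theta_\ell\tau_\ell$ is positive at the anchor, so it is nonpositive at the black point. Thus the black point satisfies
$$g_\ell/\delta\le\theta_\ell+\gamma\ \ \text{at a head},\qquad g_\ell/\delta\le-\theta_\ell+\gamma\ \ \text{at a tail}.\tag{2.3}$$
We say that $\ell$ *removes* the point.

Fix a tile. Round the values $\theta$ of its four sides, in cyclic order, to nearest integers $t_1,\dots,t_4\in[-M,M]$. Consider black point $t$ at the corner where side $i$ enters and side $i+1$ leaves, with indices modulo four. Since $e_t\ge0.7$, inequality (2.3) shows that side $i$ can remove it only if $t<t_i$, and side $i+1$ only if $t>t_{i+1}$. The tangent can remove it only if $2e_t\le1.7+2\gamma<1.8$, in which case $t$ numbers a state.

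So every integer $t$ with $t_i\le t\le t_{i+1}$ numbers a state. State numbers are even, so $t_i<t_{i+1}$ is impossible. Going around the tile, we find that all four $t_i$ are equal. Their common value numbers a state, and we choose this state. Its black point at each corner is removed by the tangent. Hence the tangent $\ell$ of a port with demand $f$ has
$$\theta_\ell\ge c(f)-\gamma.\tag{2.4}$$

Finally, take a link with tangents $\ell,\ell'$ and demands $f,f'$, and consider the black point $r=f$ at its apex. If $\ell$ removed it, we would have $\theta_\ell\le c(f-\frac12)+\gamma$. This contradicts (2.4), since $2\gamma<1/(20m)$. So $\ell'$ removes it, and
$$c(f')-\gamma\le\theta_{\ell'}\le c(\tfrac12-f)+\gamma .$$
This gives $f+f'<1$, and so $f+f'\le0$. The chosen states are feasible, and Lemma 2.1 applies. □

Thus $G$ has a clique of size $k$ if and only if $d(W,B)\le D$, where $D=O(k)$ depends only on $k$. There are $N=2^{O(k)}+O(k^2m^2)$ points, and they are constructed in time $2^{O(k)}m^{O(1)}$. Since $N\ge\max(2^k,m)$, their coordinates have $(\log N)^{O(1)}$ bits.

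Both lemmata survive if each point is moved by at most $\delta^3$. Indeed, every test outcome used in Lemma 2.4 holds with margin at least $\delta^2$, and in Lemma 2.5 only the $O(\delta)$ terms change. We can therefore obtain general position by moving the points one at a time, within a fine grid, off all lines spanned by earlier points.

The remaining ingredients are standard.

**THEOREM 2.6.** (i) [9] *Unless ETH fails, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$.*

(ii) [4] *Unless ETH fails, the existence of a clique of size $k$ in a graph with $m$ vertices cannot be decided in time $F(k)m^{o(k)}$, for any computable $F$.*

(iii) [5] *The clique problem is $W[1]$-complete. So is deciding whether a finite relational structure satisfies an existential first-order sentence, with the length of the sentence as parameter.*

*Proof of Theorem 1.1.* Given a graph with $\nu$ vertices, let $k$ be a power of two with $\sqrt\nu\le k<2\sqrt\nu$, and divide the vertices evenly into $k$ groups. The vertices of $G$ are the proper 3-colorings of single groups. Two are adjacent if they color different groups and are compatible. Then $G$ has a clique of size $k$ exactly when the given graph is 3-colorable. Here $m=2^{O(\sqrt\nu)}$, so $N=2^{O(\sqrt\nu)}$, and $N^{o(\log N)}=2^{o(\nu)}$. Now apply (i). □

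*Proof of Theorem 1.2.* By adding vertices adjacent to all others, we may round the size of the desired clique up to a power of two. Embedding the plane in $\Re^n$ does not change $d(W,B)$. Hence $W[1]$-hardness follows from (iii), and the first time bound from (ii). The second follows by taking $\epsilon=1/(D+1)$.

For membership in $W[1]$, we list in polynomial time a set of closed halfspaces that realizes every linear split of the data, including the trivial ones. We choose it closed under taking opposites, with no data point on a boundary. We add the $2n$ halfspaces of a box containing the data.

In a complete tree of depth $D$ over this list, each leaf defines a polytope by $D+2n$ halfspaces. Each vertex of the polytope is determined by $n$ of them. By Carathéodory's theorem, the polytope avoids a color exactly when the convex hull of every $n+1$ of its vertices does.

We tabulate the following relations on the list: which halfspaces bound the box; which are opposite; whether $n$ boundaries meet in a single point that lies in a given halfspace; and whether the hull of $n+1$ such points avoids $W$, or avoids $B$. Their arity is bounded, so this takes polynomial time. In these relations, "$d(W,B)\le D$" is an existential sentence whose length depends only on $D$ and $n$. Now apply (iii). □

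## 3. Nearly optimal depth.

The reduction distinguishes depth $D$ from depth $D+1$. We now limit how much wider such a gap can be in the plane. On the point sets of [8], the optimum depth is within a constant of $\log_2 n(W,B)$. All planar point sets have a weaker form of this property, because point location among $w$ segments takes only $\log_2w+O(\sqrt{\log w})$ tests. That bound is due to Seidel and Adamy [15], who refine Preparata's trapezoid method [14].

Our observation is that one can search over all trees of this kind *without knowing the segments*, by dynamic programming in the manner of Agarwal and Suri [1]. We include a version of the point location argument, since we need the shape of its cells.

**THEOREM 3.1.** *Given disjoint nonempty $W,B\subseteq\Re^2$, one can find in polynomial time a classifier of depth at most $\lambda+2\sqrt{3\lambda}+5$, where $\lambda=\log_2(2n(W,B))$. This is at most $d(W,B)+O(\sqrt{d(W,B)})$.*

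*Proof.* Halfplanes cut $O(N^2)$ different subsets from the data, and we can list them in polynomial time. Call an intersection of at most four of them *simple*. There are $O(N^8)$ simple sets. We treat them in order of size, trying all linear splits into two nonempty simple sets. This finds a shallowest classifier among those in which a simple set reaches every node. It remains to exhibit such a classifier of the stated depth.

Take a classifier with $n(W,B)$ internal nodes, and shift its lines slightly off the data points. Intersect each line with its cell and with an open box containing the data. This gives $n(W,B)$ disjoint open segments, and the segment from any white point to any black point meets one of them. Choose the vertical direction so that no segment is vertical and no endpoint has the abscissa of a data point.

A *trapezoid* is an open region bounded by two vertical lines and by two segments that span the strip between them; any of the four may be absent. Its *weight* is the number of pairs (segment, endpoint of that segment) such that the segment meets the trapezoid and the endpoint lies strictly inside the strip. A trapezoid is *reduced* if every segment meeting it contributes to its weight. The whole plane is reduced and has weight $2^\lambda$. A reduced trapezoid of weight zero contains points of at most one color, and becomes a leaf.

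Let $\rho=\lceil\sqrt{3\lambda}\,\rceil$. In a reduced trapezoid of weight $w\ge1$, we perform one *round*. First, with at most $\rho$ vertical tests through endpoints, we reach an open strip containing at most $w/2^\rho$ of the counted endpoints. At most $w$ segments meet the trapezoid. Those that span the strip divide this part of the trapezoid into at most $w+1$ reduced trapezoids. Since the segments are disjoint, the weights $w_i$ of these have sum at most $w/2^\rho$. Thus the numbers
$$\pi_i=\frac{2^\rho w_i}{2w}+\frac1{2(w+1)}$$
have sum at most one. For any such positive numbers there is an order-preserving binary tree whose $i$th leaf has depth at most $\log_2(1/\pi_i)+2$ [6]. We use it to search among the spanning segments, which ends the round. Every cell along the way is a trapezoid, so the data points in it form a simple set.

A round that ends with weight $w_i\ge1$ uses at most $\log_2(w/w_i)+3$ tests. It divides the weight by at least $2^\rho$, so a path has at most $\lambda/\rho$ such rounds. The last round ends with weight zero, and uses at most $\rho+\log_2w+4$ tests. The logarithms telescope, and the depth is at most
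$$\lambda+3\lambda/\rho+\rho+4\le\lambda+2\sqrt{3\lambda}+5.$$
The final claim follows from $n(W,B)<2^{d(W,B)}$. □

We do not know whether a constant additive error can be achieved in the plane in polynomial time.
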